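# Attainable Accuracy of the Dependent Wild Bootstrap with a Prescribed Multiplier Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate a dependent wild bootstrap (DWB) can be once the marginal law of its multipliers is fixed. In the Gaussian location model, we minimize the worst-case mean squared Kolmogorov error over all joint laws of the multipliers, stationary or not. Under a tail condition, the optimal rate is determined by the $L^2$ modulus of continuity of the quantile function, and the Gaussian copula construction attains it. The rate is $T^{-2/3}$ exactly when the support has a gap, and $T^{-4/5}$ exactly when the reciprocal density is integrable away from the tails. Every intermediate exponent occurs. For two-point laws, and for laws approaching them, we obtain the exact minimax constant. Randomly shifted blocks are optimal for every two-point law, and the Gaussian copula Rademacher multiplier has about 6% higher risk. The two-point bound improves in order precisely when the allowed excess of kurtosis over its two-point value is much larger than $T^{-1/3}$. We also prove a sharp time-series strengthening of Pearson's kurtosis inequality.

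## 1 Introduction

The wild bootstrap literature offers two recommendations on the choice of multipliers. For independent data, two-point laws are favored because their kurtosis is the smallest possible given their skewness (Mammen, 1993; Davidson, Monticini and Peel, 2007; Davidson and Flachaire, 2008). For dependent data, the multiplier autocorrelations act as the lag weights of a heteroskedasticity- and autocorrelation-consistent (HAC) estimator, so they should be smooth at the origin (Andrews, 1991; Shao, 2010).

Nishi and Yamagata (2026) combine any two-point law with a latent Gaussian dependence profile, and prove that the Kolmogorov distance between the bootstrap and sampling distributions tends to zero. Their latent correlation is smooth, but the induced lag weights have a cusp. This paper asks how much accuracy is lost through the marginal law itself, and how much a better construction could recover.

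We give three answers. First, we find the best attainable rate for a general marginal law and show that the Gaussian copula achieves it. Second, we find the best attainable constant at and near every two-point law. Third, we show that every standardized, mean-square differentiable stationary process with skewness $\gamma$, kurtosis $\kappa$ and square-integrable autocorrelation $K$ satisfies
$$
(\kappa-\gamma^2-1)\,|K''(0)|\Big(\int_{\mathbb R}K^2\Big)^2\ \ge\ \frac{4(4+\gamma^2)}{81},\tag{1}
$$
with the best possible constant. Pearson's (1916) inequality says that the first factor is nonnegative. The rest of the left side is the quantity by which Andrews (1991) ranks smooth kernels. Thus (1) measures the conflict between the two recommendations.

Earlier accuracy results concern particular constructions or kernels. Shao (2010) obtains mean squared errors of order $T^{-2/3}$ and $T^{-4/5}$ for DWB variance estimators with first- and second-order kernels. Paparoditis and Politis (2001), Hounyo (2014) and Bücher and Kojadinovic (2016) obtain smooth kernels by tapering or averaging, without a constraint on the resulting marginal law. It is classical that a binary process has a subadditive variogram, and hence a cusp (Matheron, 1989). Kolokotrones, Stock and Walker (2024) show that there is no optimal first-order positive semi-definite kernel, whereas under the two-point restriction an optimum turns out to exist. To our knowledge, minimax bounds over all multiplier processes with a given marginal law are new, as is (1).

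The proofs adapt three known ideas. Our level-crossing bound is a rearrangement inequality in the spirit of Garsia and Rodemich (1974). The cost of moving between two support points is the transition energy of Modica and Mortola (1977). The bootstrap distribution is analyzed through two independent multiplier draws, as in the study of random projections by Diaconis and Freedman (1984).

Section 2 defines the risk, and Section 3 describes the multipliers that attain the bounds. Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and Minimax Framework

Let $\{y_t\}$ be stationary and Gaussian, with mean $\theta_0$ and autocovariances $\Gamma(h)=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\lambda)e^{ih\lambda}d\lambda$. We normalize the long-run variance $f(0)$ to one.

**Assumption 1 (Spectral class).** The spectral density $f$ belongs to
$$
\mathcal S=\{f\ge0:|f-1|\le v\},\qquad v(\lambda)=\sum_{h\ge1}\alpha_h(1-\cos h\lambda),
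$$
where $\alpha_h\ge0$, $\alpha_1>0$ and $L_2:=\sum h^2\alpha_h<\infty$. Write $L_1=\sum h\alpha_h$.

### 2.1 Bootstrap risk

A *multiplier* is any random vector $\xi=(\xi_1,\dots,\xi_T)'$, independent of the data, whose coordinates have mean zero and variance one. The score sum and its bootstrap version are
$$
S_T=T^{-1/2}\sum_{t=1}^T(y_t-\theta_0),\qquad S_T^*=T^{-1/2}\sum_{t=1}^T\xi_t(y_t-\bar y).
$$
The matched-HAC estimator is $\hat\Omega=\operatorname{Var}^*(S_T^*)$. Define
$$
\Delta_T=\sup_x|\mathbb P^*(S_T^*\le x)-\mathbb P(S_T\le x)|,\qquad R_T(\xi)=\sup_{f\in\mathcal S}\mathbb E\Delta_T^2 .
$$
The distance $\Delta_T$ is the one in Theorem 2 of Nishi and Yamagata (2026). Lower bounds for $R_T$ also hold in every larger model for the data.

### 2.2 Examples

**Smooth spectra.** Every normalized spectral density with a bounded second derivative lies in $\mathcal S$ when $\alpha_1$ is large enough.

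**A persistence benchmark.** Let $f_0$ be the normalized spectral density of an AR(1) process with any coefficient in $(0,1)$, and take $v=1-f_0$. Then $v\le1$, and $L_q=\sum_{h\in\mathbb Z}|h|^q\Gamma_0(h)$ are the usual HAC bias constants of $f_0$.

## 3 Constructing Efficient Multipliers

### 3.1 Copula multipliers with a general marginal law

Let $F$ have mean zero, variance one and left-continuous quantile function $Q$. Following the two-point construction of Nishi and Yamagata (2026), set
$$
\xi_t=Q\{\Phi(Z_t)\},\qquad \operatorname{Corr}(Z_t,Z_{t+h})=\rho_h=\exp(-h^2/b^2),\tag{2}
$$
where $\{Z_t\}$ is stationary and standard Gaussian.

### 3.2 Tapered two-point blocks

Fix $p\in(0,1)$. The standardized two-point law $F_p$ puts mass $p$ on $a_p=-\sqrt{(1-p)/p}$ and the rest on $b_p=-1/a_p$. Its skewness is $\gamma=a_p+b_p$. Let
$$
d=b_p-a_p=\sqrt{4+\gamma^2},\qquad W(x)=(x-a_p)^2(x-b_p)^2=(x^2-\gamma x-1)^2,
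$$
and note that $p(1-p)=d^{-2}$.

A *taper* is a distribution function $\chi$ on $\mathbb R$. Define
$$
\mathcal D_h(\chi)=\int\{\chi(u+h)-\chi(u)\}^2du,\qquad \mathcal D=\sum_h\alpha_h\mathcal D_h,\qquad \mathcal P(\chi)=\int\chi^2(1-\chi)^2 .
$$
Suppose $\chi$ is concentrated on $[0,w]$, and let $b\ge w+2$ be an integer. Draw independently $X_j\sim F_p$, $U$ uniform on $\{0,\dots,b-1\}$, and $U_j$ uniform on $(0,1)$. With $\tau_j=U+jb+U_j$, set
$$
\zeta_t=\sum_{j\in\mathbb Z}X_j\{\chi(t-\tau_j)-\chi(t-\tau_{j+1})\},\qquad \xi_t=\zeta_t/(\mathbb E\zeta_t^2)^{1/2}.\tag{3}
$$
This process moves from $X_{j-1}$ to $X_j$ along the profile $\chi$. When $w=0$, it is the blockwise wild multiplier of Shao (2011) with a new random origin in each draw. It then has marginal law $F_p$ and Bartlett autocorrelations.

### 3.3 From multiplier dependence to bootstrap risk

**Proposition 1 (Risk expansion).** *Let Assumption 1 hold. Consider (2) with a law having all moments, or (3) with $w=o(b)$, and let $K_T$ be the autocorrelation of $\xi$. If $b\to\infty$, $b=O(T^{1/3})$ and $1-K_T(1)=O(\sqrt{b/T})$, then*
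$$
8\pi e\,R_T(\xi)=\Big[\sum_{h\ge1}\alpha_h\{1-K_T(h)\}\Big]^2+\frac2T\sum_{h\in\mathbb Z}K_T(h)^2+o(b/T).
$$

No such expansion is assumed for the competing multipliers in the lower bounds below.

## 4 Asymptotic Results

### 4.1 The optimal rate for a prescribed marginal law

**Assumption 2 (Multiplier tails).** (i) $F$ has mean zero, variance one and all moments. (ii) For some $\eta_0\in(0,1/2)$, the interval $J=[Q(\eta_0),Q(1-\eta_0))$ is nonempty, and on the two half-lines $|z|\ge\Phi^{-1}(1-\eta_0)$ the function $Q\circ\Phi$ is locally absolutely continuous with derivative in $L^2(\phi)$.

Finitely supported, uniform and normal laws satisfy this assumption. It places no restriction on $F$ inside $J$.

For a distribution function $F$ and a bounded interval $J=[x_0,x_1)$, let $q$ be the quantile function clipped to $[x_0,x_1]$. Extend $q$ by $x_0$ to the left of $(0,1)$ and by $x_1$ to the right. Define
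$$
\omega_{F,J}(\delta)=\int_{\mathbb R}\{q(u+\delta)-q(u)\}^2du=\iint_{J^2}\big(\delta-|F(x)-F(x')|\big)_+dx\,dx'.\tag{4}
$$
The two expressions agree because $q(u+\delta)-q(u)=\int_J\mathbf 1\{u\le F(x)<u+\delta\}dx$ for almost every $u$. Let $R_T(F)$ be the infimum of $R_T(\xi)$ over multipliers whose coordinates all have law $F$.

**Theorem 1 (Optimal rate).** *Let Assumptions 1 and 2 hold, and let $b_T$ solve $\omega_{F,J}(1/b)^2=b/T$. Then*
$$
R_T(F)\asymp b_T/T,
$$
*and the copula multiplier (2) with $b=b_T$ attains this order. The lower bound requires only that $F$ be standardized and $J$ nonempty.*

**Corollary 1 (Classification of marginal laws).** *Under the conditions of Theorem 1, $T^{-4/5}\lesssim R_T(F)\lesssim T^{-2/3}$. Moreover:*

*(i) $R_T(F)\asymp T^{-2/3}$ if and only if the support of $F$ is not an interval.*

*(ii) $R_T(F)\asymp T^{-4/5}$ if and only if $\int_Jdx/F'(x)<\infty$, where $F'$ is the almost-everywhere derivative.*

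*(iii) If $F$ has density proportional to $|x|^k$ on a symmetric interval, with $k>1$, then $R_T(F)\asymp T^{-(2k+6)/(3k+7)}$.*

Adding finitely many support points therefore never improves the two-point rate. Boundedness alone costs nothing in rate, since the uniform law satisfies (ii).

### 4.2 Exact constants at and near two-point laws

Let $\mathcal M_T(p,\epsilon)$ be the class of multipliers with $\mathbb EW(\xi_t)\le\epsilon$ for every $t$. For $\epsilon=0$, this says that each $\xi_t$ has law $F_p$. For $p=1/2$, it says that $\mathbb E\xi_t^4\le1+\epsilon$. Define
$$
\psi(r)=\inf\{\mathcal D(\chi):\mathcal P(\chi)\le r\},\qquad 
\Psi_T(\epsilon)=\inf_{b>0}\Big\{\frac1{b^2}\psi\Big(\frac{\epsilon b}{2d^2}\Big)^2+\frac{4b}{3T}\Big\}.
$$

**Theorem 2 (Exact minimax risk).** *Let Assumption 1 hold with $v\le1$. For every $p\in(0,1)$ and every sequence $0\le\epsilon_T\to0$,*
$$
\inf_{\xi\in\mathcal M_T(p,\epsilon_T)}R_T(\xi)\sim\frac{\Psi_T(\epsilon_T)}{8\pi e}.
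$$
*Multipliers of the form (3) attain this value asymptotically.*

**Corollary 2 (The two regimes).** *Under the conditions of Theorem 2:*

*(i) If $\epsilon_TT^{1/3}\to0$, then $\Psi_T(\epsilon_T)\sim12^{1/3}(L_1/T)^{2/3}$ for every $p$, and untapered blocks are asymptotically optimal.*

*(ii) If $\epsilon_TT^{1/3}\to\infty$, then*
$$
\Psi_T(\epsilon_T)\sim\frac53\left\{\frac{(4+\gamma^2)^2L_2^2}{108\,\epsilon_T^2\,T^4}\right\}^{1/5}.
$$

*(iii) At its best bandwidth of order $T^{1/3}$, the risk of the Rademacher copula multiplier, divided by the optimal two-point risk, converges to*
$$
\Big\{\frac6{\pi^{5/2}}\sum_{n\ge1}\frac{4^n}{n^{5/2}\binom{2n}n}\Big\}^{2/3}\approx1.06 .
$$

Thus no redesign of dependent Rademacher multipliers can improve much on the construction of Nishi and Yamagata. In contrast, allowing kurtosis $1+T^{-s}$ with $0<s<1/3$ improves the rate to $T^{-(4-2s)/5}$.

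**Remark 1 (Matched-HAC estimation).** Theorems 1 and 2 also hold with $8\pi e\,R_T(\xi)$ replaced by $\sup_{f\in\mathcal S}\mathbb E(\hat\Omega-1)^2$.

### 4.3 A time-series Pearson inequality

The next result shows that the trade-off in Corollary 2(ii) is the limiting case of an inequality that holds at every kurtosis.

**Theorem 3 (Kurtosis and kernel efficiency).** *Let $\{\xi(t)\}_{t\in\mathbb R}$ be strictly stationary, with mean zero, variance one, skewness $\gamma$ and finite kurtosis $\kappa$. If its autocorrelation $K$ is twice differentiable at zero and square integrable, then (1) holds. For every $\gamma$, there are bounded processes with skewness tending to $\gamma$ for which the ratio of the two sides of (1) tends to one.*

For example, a symmetric process with the quadratic spectral kernel has $|K''(0)|(\int K^2)^2=36\pi^2/125$. Its kurtosis must therefore exceed $1.069$.

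### 4.4 Bandwidth choice

In regime (i) of Corollary 2, the optimal block length is $(3L_1^2T/2)^{1/3}$. In regime (ii), it is $\{d^4L_2^2T/(108\epsilon_T^2)\}^{1/5}$. The optimum is then approached by the logistic taper of scale $3\epsilon_Tb/d^2$, with its tails clipped as in the proof of Theorem 2.

## 5 Conclusion

The marginal law of a dependent multiplier limits the accuracy of the bootstrap, however the dependence is generated. To keep the bootstrap distribution stable, the multiplier must cross each level of its range often. The quantile function determines how much bias these crossings create. The Gaussian copula attains the optimal rate for all laws with regular tails, and tapered blocks attain the optimal constant at and near two-point laws.

The upper bounds are proved for Gaussian location data and multipliers that do not depend on the data. The results concern the law of the score sum and the matched-HAC estimator. They do not bound the size distortion of tests with recomputed studentization, in which errors can cancel.

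## Appendix A: Mathematical Proofs

Set $\theta_0=0$, let $\Sigma$ be the covariance matrix of the data, and put $c_t=(\xi_t-\bar\xi)/\sqrt T$. Then $S_T^*=c'y$. Extending $c$ by zeros, define
$$
D_h(c)=\tfrac12\sum_{t\in\mathbb Z}(c_{t+h}-c_t)^2,\qquad D(c)=\sum_h\alpha_hD_h(c)=\frac1{2\pi}\int v(\lambda)\Big|\sum_tc_te^{it\lambda}\Big|^2d\lambda .
$$
We have $\alpha_1D_1\le D\le L_2D_1$. For $f\in\mathcal S$, Parseval's identity gives
$$
|c'(\Sigma-I)\tilde c|^2\le D(c)D(\tilde c),\qquad |(\Sigma^{1/2}-I)c|^2\le|(\Sigma-I)c|^2\le\|v\|_\infty D(c).\tag{A.1}
$$
For $f=1\pm v$ we have $c'\Sigma c=|c|^2\pm D(c)$. Applying (A.1) to a constant vector gives $|\operatorname{Var}S_T-1|\le L_1/T$. Hence replacing $\mathbb P(S_T\le x)$ by $\Phi(x)$ changes $\Delta_T$ by $O(1/T)$.

### A.1 Proof of the risk expansion

**Lemma 1 (Tapered blocks).** *If $b\to\infty$ and $w=o(b)$, the process (3) satisfies*
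$$
\mathbb E\zeta_t^2=1-O(w/b),\qquad \mathbb EW(\zeta_t)=2d^2\mathcal P(\chi)/b,\qquad \tfrac12\mathbb E(\zeta_{t+h}-\zeta_t)^2\le\mathcal D_h(\chi)/b .
$$
*Also, $K_T(h)=0$ for $|h|>2b$, and $\sum_hK_T(h)^2\sim2b/3$.*

*Proof.* The points $\tau_j$ have constant intensity $1/b$. For $U+jb<t\le U+(j+1)b$, we have $\zeta_t=(1-\chi)X_{j-1}+\chi X_j$ with $\chi=\chi(t-\tau_j)$. This gives the first formula and the support of $K_T$. The second formula follows because $X_{j-1}\ne X_j$ has probability $2/d^2$, and then $W(\zeta_t)=d^4\chi^2(1-\chi)^2$.

Next, $\zeta_{t+h}-\zeta_t=\sum_j(X_j-X_{j-1})s_j$, where $s_j=\chi(t+h-\tau_j)-\chi(t-\tau_j)\ge0$. Given $\{\tau_j\}$, its variance is $2\sum s_j^2-2\sum s_js_{j+1}\le2\sum s_j^2$. This proves the inequality.

Finally, $\zeta_t$ differs from its untapered version with probability at most $(w+1)/b$. Hence $K_T(h)=(1-|h|/b)_++o(1)$ uniformly in $h$. ∎

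*Proof of Proposition 1.* For (2), the Hermite expansion gives $0\le K_T(h)\le\rho_h$. So in both cases $\sum|K_T(h)|=O(b)$ and $\sum|h|K_T(h)^2=O(b^2)$. A tilde denotes an independent copy, and all bounds are uniform over $\mathcal S$.

**Step 1: Concentration of the multipliers.** Let $Y_t$ be one of $\xi_t$, $\xi_t^2$, $(\xi_{t+1}-\xi_t)^2$ and $\xi_t\tilde\xi_t$. We claim that, for every $\iota>0$,
$$
\Big\|T^{-1}\sum_{t=1}^T(Y_t-\mathbb EY_t)\Big\|_6=O(T^\iota\sqrt{b/T}).\tag{A.2}
$$

For (3), condition on $(U,\tilde U)$. The $Y_t$ are then bounded and $3b$-dependent. Their conditional means are $b$-periodic and average to $\mathbb EY_t$ over a period. Splitting the sum into residue classes modulo $3b+1$ and applying Hoeffding's inequality to each proves (A.2).

For (2), $Y_t$ is a function of the standard normal vector
$$
N_t=\Big(\frac{Z_{t+1}+Z_t}{\sqrt{2+2\rho_1}},\ \frac{Z_{t+1}-Z_t}{\sqrt{2-2\rho_1}},\ \tilde Z_t\Big).
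$$
Poisson summation gives $\sum_h\rho_he^{ih\lambda}=\sqrt\pi\,b\sum_ke^{-b^2(\lambda+2\pi k)^2/4}$. This function is $O(b)$, and its product with $|1-e^{i\lambda}|^2$ is $O(1/b)$. Since $1-\rho_1\asymp b^{-2}$, the covariance matrix of $(N_1,\dots,N_T)$ is at most $rI$ with $r=O(b)$.

Under this condition, Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that
$$
\mathbb E\prod_tg_t(N_t)\le\prod_t\{\mathbb Eg_t(N_t)^r\}^{1/r}
$$
for all nonnegative measurable $g_t$. Let $Y_t^\circ$ be $Y_t$ truncated at $\pm T^\iota$ and centered. By Hoeffding's lemma, $\mathbb E\exp(s\sum Y_t^\circ)\le\exp(2rs^2T^{1+2\iota})$. The truncation error is $O(1/T)$ in $L^6$, because $F$ has all moments. This proves (A.2).

Let $\Xi$ be the covariance matrix of $(c'y,\tilde c'y)$ given $(c,\tilde c)$. By (A.1), $\|\Xi-I_2\|$ is at most a constant times
$$
\big||c|^2-1\big|+\big||\tilde c|^2-1\big|+|c'\tilde c|+D_1(c)+D_1(\tilde c).
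$$
Using (A.2) and $1-K_T(1)=O(\sqrt{b/T})$, we obtain $\mathbb E\|\Xi-I_2\|^3=O\{T^{3\iota}(b/T)^{3/2}\}$.

**Step 2: Reduction to the HAC estimator.** Put
$$
g_s(x)=e^{isx}-e^{-s^2/2}\{1+isx-s^2(x^2-1)/2\}.
$$
Since $\mathbb E^*S_T^*=0$, the quantity $\mathbb E^*g_s(S_T^*)$ is the difference between the Fourier–Stieltjes transforms of $\mathbb P^*(S_T^*\le x)$ and of
$$
\hat G(x)=\Phi(x)-\tfrac12(\hat\Omega-1)x\phi(x).
$$
Moreover, $\mathbb E|\mathbb E^*g_s(S_T^*)|^2=\mathbb E\mathcal H_s(\Xi)$, where $\mathcal H_s(\Xi)$ is the mean of $g_s(x_1)\overline{g_s(x_2)}$ under $N(0,\Xi)$.

For standard normal $Z$, Gaussian differentiation gives
$$
\partial_{11}^i\partial_{22}^j\partial_{12}^k\mathcal H_s(I_2)=2^{-i-j}\,\mathbb Eg_s^{(2i+k)}(Z)\,\overline{\mathbb Eg_s^{(2j+k)}(Z)}.
$$
This vanishes for $i+j+k\le2$, because $\mathbb Eg_s^{(l)}(Z)=0$ for $l\le2$. Also, $|g_s(x)|\le C(|s|\wedge1)(1+x^2)$. By differentiating the normal density, we see that the third derivatives of $\mathcal H_s$ are $O(s^2\wedge1)$ on $\|\Xi-I_2\|\le1/2$. Taylor's theorem on this set, and the growth bound outside it, yield
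$$
|\mathcal H_s(\Xi)|\le C(s^2\wedge1)\|\Xi-I_2\|^3 .
$$

Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives
$$
\sup_x|\mathbb P^*(S_T^*\le x)-\hat G(x)|\le\frac1\pi\int_{-T}^T\frac{|\mathbb E^*g_s(S_T^*)|}{|s|}ds+\frac{C(1+\hat\Omega)}T .
$$
By Minkowski's inequality and Step 1, the integral has $L^2$ norm $O\{T^{3\iota/2}(b/T)^{3/4}\log T\}$. This is $o(\sqrt{b/T})$ for small $\iota$. The last term is $O(1/T)$ in $L^2$ by Step 3. Since $\sup|x\phi(x)|=(2\pi e)^{-1/2}$,
$$
\big\|\Delta_T-(8\pi e)^{-1/2}|\hat\Omega-1|\big\|_2=o(\sqrt{b/T}).
$$

**Step 3: Bias and variance.** We have $\hat\Omega=y'My$ with $M=\mathbb Ecc'$. Its bias is $-\mathbb E\bar\xi^2+\mathbb Ec'(\Sigma-I)c$. The first term is $O(b/T)$. The second is at most
$$
\mathbb ED(c)=\sum_h\alpha_h\{1-K_T(h)\}+O(1/T)=O(\sqrt{b/T})
$$
in absolute value, with equality at $f=1+v$.

The variance is $2\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2$. By (A.1),
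$$
\|(\Sigma^{1/2}-I)M\|_F^2\le\|M\|_{op}\|v\|_\infty\mathbb ED(c)=o(b/T).
$$
The matrix $M-T^{-1}\{K_T(t-s)\}_{t,s}$ has rank at most two and norm $O(b/T)$. As $\Sigma$ has bounded norm, the variance is $2T^{-1}\sum_hK_T(h)^2+o(b/T)$. ∎

### A.2 Lower bounds for arbitrary multipliers

Extend $x\in\mathbb R^T$ periodically, and let $n_k(x)=T^{-1}\sum_{t=1}^T(x_{t+k}-x_t)^2$. The variance of $x$ within a window of $m$ consecutive dates, averaged over the $T$ windows, is
$$
V_m(x)=m^{-2}\sum_{k=1}^{m-1}(m-k)n_k(x).
$$
Its square root is a seminorm bounded by $|x|/\sqrt T$. If $\Pi$ is the circular $m$-term moving average, then $|\Pi c|^2=|c|^2-V_m(\xi)$.

For a level $x\in\mathbb R$, let $I^x_t=\mathbf 1\{\xi_t>x\}$. Because $I^x$ is binary, $n_k(I^x)$ is subadditive in $k$. Therefore
$$
V_m(I^x)\le\frac m{6h}n_h(I^x)+\frac{h-1}2n_1(I^x),\qquad h\ge1.\tag{A.3}
$$
For an event $A$ determined by $\xi$, write
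$$
B_A=\mathbb E\mathbf 1_AD(c),\qquad\beta_m=\mathbb E\mathbf 1_A|\Pi c|^2,\qquad N_h(x)=\mathbb E\mathbf 1_An_h(I^x).
$$

**Lemma 2 (Risk lower bound).** *Suppose $v\le1$ and $R_T(\xi)\to0$. Then $\mathbb E\bar\xi^2\to0$, and there are events $A$ with $\mathbb P(A)\to1$, $\mathbb E\mathbf 1_A|c|^2\to1$ and $B_A\to0$ such that, whenever $m\to\infty$ and $m\le T/2$,*
$$
8\pi e\,R_T(\xi)\ge\{1-o(1)\}B_A^2+\frac{3m}T\{\beta_m^2-o(1)\}.
$$

*Proof.* Averaging the bootstrap distribution over the data shows that $(c'\Sigma c)^{1/2}Z$ converges in law to $N(0,1)$. Thus $\mathbb E\exp(-s^2c'\Sigma c/2)\to e^{-s^2/2}$ for all $s$, and $c'\Sigma c\to1$ in probability.

Taking $f=1$ and $f=1+v$ gives $|c|^2\to1$ and $D(c)\to0$ in probability. Choose $A$, with $\mathbb P(A)\to1$, on which both convergences are uniform. Since $\mathbb E|c|^2+\mathbb E\bar\xi^2=1$, we also get $\mathbb E\bar\xi^2\to0$.

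Let $H(s)=2\Phi(s^{-1/2})-1$ and $Y=\mathbb P^*(|S_T^*|\le1)-H(1)$. Then $|Y|\le2\Delta_T+O(1/T)$. Under $f=1\pm v$, the mean of $Y$ is $\mathbb EH\{|c|^2\pm D(c)\}-H(1)$. The function $H$ is decreasing, with $H'(1)=-\phi(1)$. The two means therefore differ by at least $\{2-o(1)\}\phi(1)B_A$. Choose the sign for which
$$
|\mathbb EY|\ge\{1-o(1)\}\phi(1)B_A .
$$

Write $y=\Sigma^{1/2}z$ with $z$ standard normal, and put $u=\Sigma^{1/2}c$. Conditioning on $\xi$ and decomposing $z$ along $u$ gives
$$
\operatorname{Cov}(Y,|\Pi z|^2)=2\,\mathbb E\{H'(|u|^2)\,|\Pi u|^2\}.
$$
The integrand is nonpositive, and $|u-c|\to0$ uniformly on $A$ by (A.1). So the covariance is at least $2\phi(1)\{\beta_m-o(1)\}$ in absolute value. Also,
$$
\operatorname{Var}|\Pi z|^2=2Tm^{-2}\sum_{|k|<m}(1-|k|/m)^2\sim\frac{4T}{3m}.
$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}Y\ge3\phi(1)^2(m/T)\{\beta_m^2-o(1)\}$. Adding the squared mean and using $4/\phi(1)^2=8\pi e$ completes the proof. ∎

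**Lemma 3 (Cost of level crossings).** *Let $\bar F$ be the average of the marginal distribution functions of $\xi$, let $J$ be a bounded interval, and let $h<T$. If $N_h(x)\ge\delta$ for all $x\in J$, then*
$$
2\,\mathbb E\mathbf 1_AD_h(c)\ge\omega_{\bar F,J}(\delta)-h|J|^2/T .
$$

*Proof.* Choose a date $t$ uniformly and independently, and read $t+h$ periodically. Let $C_x$ be the event that $A$ occurs and $I^x_t\ne I^x_{t+h}$. Then $\mathbb P(C_x)=N_h(x)$.

For $x<x'$, the event $C_x\triangle C_{x'}$ requires $\xi_t$ or $\xi_{t+h}$ to lie in $(x,x']$. Hence
$$
\mathbb P(C_x\cap C_{x'})=\tfrac12\{\mathbb P(C_x)+\mathbb P(C_{x'})-\mathbb P(C_x\triangle C_{x'})\}\ge\delta-|\bar F(x)-\bar F(x')|.
$$
The integral of the left side over $J^2$ is the expected squared increment, on $A$, of $\xi$ clipped to the closure of $J$. By (4), it is at least $\omega_{\bar F,J}(\delta)$. Clipping does not increase increments, and the $h$ pairs that wrap around contribute at most $h|J|^2/T$. ∎

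### A.3 Proofs of the rate results

*Proof of Theorem 1.* Write $\omega=\omega_{F,J}$, which is continuous and increasing. Formula (4) and the Cauchy–Schwarz and Minkowski inequalities give
$$
\frac{|J|^2\delta^2}{1+\delta}\le\omega(\delta)\le|J|^2\delta,\qquad\omega(k\delta)\le\lceil k\rceil^2\omega(\delta).\tag{A.4}
$$
Thus $b=b_T$ is well defined, and $T^{1/5}\lesssim b\lesssim T^{1/3}$.

**Step 1: Upper bound.** Write $Q\circ\Phi=G_0+G_1$, where $G_0$ is $Q\circ\Phi$ clipped to the closure of $J$. Assumption 2(ii) and the Hermite expansion give
$$
\mathbb E\{G_1(Z_1)-G_1(Z_0)\}^2\le2(1-\rho_1)\int G_1'^2\phi=O(b^{-2}).
$$

The midpoint $(Z_0+Z_1)/2$ has density at most one and is independent of $\ell=|Z_1-Z_0|$. Given $\ell$, the probability that both $\Phi^{-1}\{F(x)\}$ and $\Phi^{-1}\{F(x')\}$ lie between $Z_0$ and $Z_1$ is therefore at most $(\ell-|F(x)-F(x')|)_+$. Integrating over $J^2$ and using (A.4),
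$$
\mathbb E\{G_0(Z_1)-G_0(Z_0)\}^2\le\mathbb E\omega(\ell)\le\omega(1/b)\,\mathbb E(1+b\ell)^2=O\{\omega(1/b)\}.
$$
Hence $1-K_T(1)=O\{\omega(1/b)\}=O(\sqrt{b/T})$. Proposition 1 gives $R_T(\xi)=O(b/T)$.

**Step 2: Lower bound.** Scaling $v$ down only shrinks $\mathcal S$, so we may assume $v\le1$. Suppose that $R_T(\xi)=o(b/T)$ along a subsequence. Lemma 2 with $m=\lceil b\rceil$ gives $\beta_m\to0$ and $B_A=o(\sqrt{b/T})$.

For $x\in J$ we have $F(x)\in[\eta_0,1-\eta_0]$. So $\mathbb E\xi_tI_t^x=\int_{F(x)}^1Q$ is at least a constant $\mu_0>0$. Separating means and covariances within windows gives
$$
T^{-1}\sum_t(\xi_t-\bar\xi)I_t^x\le|\Pi c|+\{V_m(\xi)V_m(I^x)\}^{1/2}.
$$
Take expectations on $A$, and use $\mathbb EV_m(\xi)\le1$ and (A.3) with $h=1$. This yields
$$
\mu_0-\mathbb P(A^c)^{1/2}-\mathbb E|\bar\xi|\le\beta_m^{1/2}+\{mN_1(x)/6\}^{1/2}.
$$
Thus $\inf_{x\in J}N_1(x)\gtrsim1/b$. Lemma 3 and (A.4) now give $B_A\gtrsim\omega(1/b)=\sqrt{b/T}$, a contradiction. ∎

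*Proof of Corollary 1.* The range of rates follows from (A.4).

(i) By dominated convergence, $\omega(\delta)/\delta$ tends to the area of $\{(x,x')\in J^2:F(x)=F(x')\}$ as $\delta\to0$. This area is positive exactly when the support has a gap in $J$. Assumption 2(ii) excludes gaps elsewhere.

(ii) At an interior point $x$ of $J$ where $F$ is differentiable,
$$
\delta^{-2}\int_J\big(\delta-|F(x)-F(x')|\big)_+dx'\to1/F'(x)\in(0,\infty].
$$
Fatou's lemma gives $\liminf\omega(\delta)/\delta^2\ge\int_J1/F'$. Conversely, let $J_u=\{x\in J:u\le F(x)<u+\delta\}$. Then $\int_{J_u}F'\le\delta$, so $|J_u|^2\le\delta\int_{J_u}1/F'$. Integrating over $u$ gives $\omega(\delta)\le\delta^2\int_J1/F'$.

(iii) Here $Q(u)$ is proportional to $\operatorname{sgn}(2u-1)|2u-1|^{s}$, with $s=1/(k+1)<1/2$. Rescaling $u-1/2$ by $\delta$ in (4) gives $\omega(\delta)\asymp\delta^{1+2s}$.

In each case, the conclusion follows from the equation defining $b_T$. ∎

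### A.4 Proofs of the exact constants

**Lemma 4 (Transition cost).** *We have $\psi(r)\asymp(1+r)^{-1}$, $\lim_{r\to0}\psi(r)=\psi(0)=L_1$, and $\lim_{r\to\infty}r\psi(r)=L_2/36$.*

*Proof.* The step taper gives $\psi\le L_1$. The logistic taper of scale $s$ has $\mathcal P=s/6$ and $\int\chi'^2=1/(6s)$. Since $\mathcal D_h\le h^2\int\chi'^2$, it gives $\psi(r)\le L_2/(36r)$.

Now suppose $\mathcal P(\chi)\le r$. The interval $\{\eta<\chi<1-\eta\}$ has length at most $w=r/\{\eta(1-\eta)\}^2$. Hence $\mathcal D_h\ge(1-2\eta)^2(h-w)$, which yields the limit at zero.

For the other limit, put $G(x)=x^2/2-x^3/3$. Since $G''\le1$ on $[0,1]$,
$$
\frac h6=\int\big[G\{\chi(u+h)\}-G\{\chi(u)\}\big]du\le\sqrt{r\mathcal D_h}+\frac{\mathcal D_h}2 .
$$
Therefore $\psi(r)\ge\sum_h\alpha_h(\sqrt{r+h/3}-\sqrt r)^2$. This gives the remaining claims. ∎

Write $\epsilon=\epsilon_T$ and $\Psi_T=\Psi_T(\epsilon)$. By Lemma 4, any sequence $b'$ that asymptotically attains $\Psi_T$ satisfies
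$$
b'\asymp\min\{T^{1/3},(T/\epsilon^2)^{1/5}\},\qquad\Psi_T\asymp b'/T\gtrsim T^{-4/5}.\tag{A.5}
$$

*Proof of Theorem 2.* Fix $\eta\in(0,1/2)$ and put $\vartheta=1-2\eta$.

**Step 1: Upper bound.** Take $b'$ as in (A.5), and set $r=\epsilon b'/(2d^2)$. Choose $\chi_0$ with $\mathcal P(\chi_0)\le r$ and $\mathcal D(\chi_0)\le\psi(r)/\vartheta$. Its clipped version $\chi=\min\{1,(\chi_0-\eta)_+/\vartheta\}$ satisfies
$$
\mathcal D(\chi)\le\vartheta^{-3}\psi(r),\qquad\mathcal P(\chi)\le\vartheta^{-4}r .
$$
After translation, $\chi$ is concentrated on $[0,w]$ with $w=O(\epsilon b')$.

Use (3) with $b=\lceil b'/\vartheta^5\rceil$. By Lemma 1, $\mathbb EW(\zeta_t)\le\vartheta\epsilon$ and $|\xi_t-\zeta_t|=O(\epsilon)$. Since $W^{1/2}$ is locally Lipschitz, for large $T$,
$$
\{\mathbb EW(\xi_t)\}^{1/2}\le\sqrt{\vartheta\epsilon}+O(\epsilon)\le\sqrt\epsilon .
$$
So $\xi\in\mathcal M_T(p,\epsilon)$. Lemma 1 also gives $\sum_h\alpha_h\{1-K_T(h)\}\le\psi(r)/b'$ for large $T$. Proposition 1 then yields
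$$
8\pi eR_T(\xi)\le\{\vartheta^{-5}+o(1)\}\Psi_T .
$$

**Step 2: The effective block length of an arbitrary multiplier.** By Step 1, it suffices to consider $\xi\in\mathcal M_T(p,\epsilon)$ with $R_T(\xi)=O(T^{-2/3})$. Take $A$ from Lemma 2, and let $J=[a_p+\eta d,\,b_p-\eta d)$.

For $x\in J$,
$$
|\xi_t-a_p-dI_t^x|\le W(\xi_t)^{1/2}/(\eta d),\tag{A.6}
$$
and the right side tends to zero in mean square. Since $n_1(\xi)\le4D_1(c)$ and $B_A\to0$, it follows that $\sup_{x\in J}N_1(x)\to0$.

Choose $h_0\ge1$ with $\sum_{h>h_0}h^2\alpha_h\le(1-\vartheta)\alpha_1$. Define
$$
N=\inf\{N_h(x)/h:h\le h_0,\ x\in J\},\qquad b=\frac2{d^2N}\in(0,\infty],\qquad m=\lfloor\min(b,\sqrt T)\rfloor .
$$
Then $m\to\infty$. By (A.3), (A.6) and the triangle inequality for $V_m^{1/2}$,
$$
\mathbb E\mathbf 1_AV_m(\xi)\le d^2mN/6+o(1)\le1/3+o(1).
$$
Hence $\beta_m\ge2/3-o(1)$, and Lemma 2 forces $m=O(T^{1/3})$. So $m=\lfloor b\rfloor$ for large $T$, and
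$$
8\pi eR_T(\xi)\ge\{1-o(1)\}\Big(B_A^2+\frac{4b}{3T}\Big).\tag{A.7}
$$

**Step 3: The marginal law supplies a taper.** Let $q$ be the clipped quantile function in (4) for $\bar F$ and $J$. Up to a null set,
$$
\chi(u)=\frac{q(Nu)-a_p-\eta d}{\vartheta d}
$$
is a taper. With $b''=b/\vartheta^4$, it satisfies
$$
\omega_{\bar F,J}(hN)=N\vartheta^2d^2\mathcal D_h(\chi),\qquad\mathcal P(\chi)\le\frac{\int W\,d\bar F}{N\vartheta^4d^4}\le\frac{\epsilon b''}{2d^2}.
$$
Since $\mathcal D_h\le h^2\mathcal D_1$, the choice of $h_0$ gives $\sum_{h\le h_0}\alpha_h\mathcal D_h\ge\vartheta\mathcal D$. Applying Lemma 3 at each $h\le h_0$ gives
$$
B_A\ge\frac{\vartheta^3}b\mathcal D(\chi)-O(1/T)\ge\frac1{b''}\psi\Big(\frac{\epsilon b''}{2d^2}\Big)-O(1/T).
$$
By (A.5) and (A.7), $8\pi eR_T(\xi)\ge\{\vartheta^4-o(1)\}\Psi_T$. Letting $\eta\to0$ in the two bounds proves the theorem. ∎

*Proof of Corollary 2.* By (A.5), $\epsilon b'\to0$ in case (i), and $\epsilon b'\to\infty$ in case (ii). Lemma 4 reduces the two problems to minimizing
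$$
\frac{L_1^2}{b^2}+\frac{4b}{3T}\qquad\text{and}\qquad\Big(\frac{d^2L_2}{18\epsilon b^2}\Big)^2+\frac{4b}{3T}.
$$
These have the stated minima. By Lemma 1 and Proposition 1, untapered blocks attain the first.

For (iii), $K_T(h)=K(h/b)$ with $K(x)=(2/\pi)\arcsin(e^{-x^2})$. Near zero, $1-K(x)\sim k_1|x|$ with $k_1=2\sqrt2/\pi$. Proposition 1 gives
$$
8\pi eR_T(\xi)\sim\frac{k_1^2L_1^2}{b^2}+\frac{2b}T\int K^2 .
$$
The optimized ratio is therefore $(\tfrac32k_1\int K^2)^{2/3}$. Termwise integration of $\arcsin^2x=\frac12\sum_{n\ge1}(2x)^{2n}/\{n^2\binom{2n}n\}$ gives the series. ∎

*Proof of Remark 1.* The upper bounds follow from Step 3 of the proof of Proposition 1. For the lower bounds, we check that Lemma 2 holds for this risk with $A$ the sure event.

At $f=1-v$, the bias of $\hat\Omega$ is $-\mathbb E\bar\xi^2-B_A$, so both terms vanish asymptotically when the risk does. In the notation of that lemma, $\operatorname{Cov}(\hat\Omega,|\Pi z|^2)=2\mathbb E|\Pi u|^2=2\beta_m+o(1)$, which gives the variance bound. The lower-bound proofs use the risk only through Lemma 2. ∎

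### A.5 Proof of the time-series Pearson inequality

**Lemma 5 (Pathwise increment bound).** *Every absolutely continuous $x:[0,h]\to[-1,1]$ satisfies*
$$
\{x(h)-x(0)\}^2\le\frac32\int_0^hx'^2+\frac32\int_{[1/2,\,h-1/2]}(1-x^2)^2,
$$
*where the last interval is empty if $h<1$.*

*Proof.* For $h\le1$, use the Cauchy–Schwarz inequality. Otherwise, assume by symmetry that $x_0=x(0)<x_3=x(h)$, and put $r=x_3-x_0$. Let $x_1$ and $x_2$ be $x(1/2)$ and $x(h-1/2)$, clipped to $[x_0,x_3]$.

Apply Cauchy–Schwarz on the two end intervals, and $x'^2+(1-x^2)^2\ge2|x'|(1-x^2)$ in the middle. The right side of the claim is then at least
$$
3\Big\{(x_1-x_0)^2+(x_3-x_2)^2+\Big|\int_{x_1}^{x_2}(1-s^2)ds\Big|\Big\}.
$$
The function $ab/(a+b)$ increases in each positive argument. Hence $1-s^2\ge2(s-x_0)(x_3-s)/r$ on $[x_0,x_3]$. This minorant has total integral $r^2/3$. Its integrals over $[x_0,x_1]$ and $[x_2,x_3]$ are at most $(x_1-x_0)^2$ and $(x_3-x_2)^2$. So the expression in braces is at least $r^2/3$. ∎

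*Proof of Theorem 3.*

**Step 1: Normalization.** Put $\lambda_2=-K''(0)$, $d^2=4+\gamma^2$ and $\epsilon=\kappa-\gamma^2-1=\mathbb EW\{\xi(0)\}$. Take a version of $\xi$ with locally absolutely continuous paths and $\mathbb E\xi'^2=\lambda_2$. Both $\lambda_2$ and $\epsilon$ are positive, since otherwise the paths are constant and $K\equiv1$.

The process $u=(2\xi-\gamma)/d$ has $\mathbb Eu'^2=4\lambda_2/d^2$ and $\mathbb E(1-u^2)^2=16\epsilon/d^4$. Inequality (1) is invariant under rescaling time, so we may assume that both equal a common value $\mu$. With $m=2/(3\lambda_2)$, the claim becomes
$$
\int K^2\ge2m/3.\tag{A.8}
$$
The elementary bound $K(h)\ge1-\lambda_2h^2/2$ gives $\int K^2\ge\frac{16}{15}\sqrt{3m}$. This proves (A.8) when $m\le7$.

**Step 2: The case $m>7$.** For a stationary process $x$, let
$$
V(x)=m^{-2}\int_0^m(m-h)\,\mathbb E\{x(h)-x(0)\}^2dh
$$
be its expected variance within $[0,m]$. As before, $V^{1/2}$ is a seminorm, and $V(x)\le\mathbb Ex^2$.

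Let $\bar u$ be $u$ clipped to $[-1,1]$, and write $\mathbb E(1-\bar u^2)^2=(1-s)\mu$ with $s\in[0,1]$. For $|u|>1$ we have $(u^2-1)^2\ge4(u-\bar u)^2$. Hence $V(u-\bar u)\le s\mu/4$.

Lemma 5 gives $\mathbb E\{\bar u(h)-\bar u(0)\}^2\le\frac32\mu\{h+(1-s)(h-1)_+\}$. Therefore
$$
V(\bar u)\le\frac\mu4\{m+(1-s)k\},\qquad k=\frac{(m-1)^3}{m^2}.
$$
By the triangle and Cauchy–Schwarz inequalities,
$$
\frac{4V(u)}\mu\le\big(\sqrt{m+k-ks}+\sqrt s\big)^2\le(m+k)\Big(1+\frac1k\Big)=2m-2+\frac3m-\frac1{m^2}+\Big(\frac m{m-1}\Big)^3 .
$$
The sum of the last three terms decreases for $m\ge7$, and at $m=7$ it equals $20/49+343/216<2$. Thus $V(u)\le\mu m/2$, which is the same as $V(\xi)\le1/3$.

With $\Lambda(h)=(1-|h|/m)_+$, it follows that
$$
\int K\Lambda=m\{1-V(\xi)\}\ge2m/3=\int\Lambda^2 .
$$
The Cauchy–Schwarz inequality now gives (A.8).

**Step 3: Sharpness.** Choose $F_p$ with skewness $\gamma$. Let $\chi$ be the logistic taper, clipped and translated as in the proof of Theorem 2, so that $\mathcal P(\chi)\int\chi'^2\le\vartheta^{-6}/36$. Use (3) in continuous time, with $\tau_j=j+U$, $U$ uniform on $(0,1)$, and taper $\chi(\cdot/w)$.

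As $w\to0$, the skewness tends to $\gamma$, and the computations in Lemma 1 give
$$
\lambda_2\sim\frac2w\int\chi'^2,\qquad\mathbb EW(\xi)\sim2d^2w\,\mathcal P(\chi),\qquad\int K^2\to\frac23 .
$$
The first factor in (1) equals $\min_a\mathbb E(\xi^2-a\xi-1)^2$, which is at most $\mathbb EW(\xi)$. The left side of (1) thus has upper limit at most $4d^2/(81\vartheta^6)$. Letting $\vartheta\to1$ completes the proof. ∎
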